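\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{url}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A short proof of bounds for the number of basic feasible solutions generated by the largest distance rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Kitahara's two bounds for the number of different basic feasible solutions generated by the simplex method with the largest distance rule. The existing proof of the bound that is independent of the objective function eliminates variables one after another. We observe instead that the positive optimality gaps of all basic feasible solutions lie in $n-m$ fixed intervals, and we count the iterates in each interval. Both bounds then follow from one lemma. A different choice of intervals replaces the factor $\log(m\gamma/\delta)$ in the second bound by $\log(1+\gamma/\delta)$. Degeneracy is allowed throughout.
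\end{abstract}

\section{Introduction}
\subsection{Background}
The path that the simplex method follows on a linear programming problem (LP) depends on the pivoting rule. Dantzig's rule \cite{dantzig} compares the reduced costs as they are. The largest distance rule of Pan \cite{pan} first divides each of them by the norm of the corresponding column of the constraint matrix.

Building on Ye's work on Markov decision problems \cite{ye}, Kitahara and Mizuno \cite{km} bounded the number of different basic feasible solutions (BFSs) generated by Dantzig's rule. Kitahara \cite[Theorems 3.1 and 3.2]{kitahara} carried their analysis over to the largest distance rule and obtained the bounds
\begin{equation}\label{eq:known}
\left\lceil \frac{m\gamma}{\beta\delta}\log\left(\frac{c^\top x^0-z^*}{c^\top\bar x-z^*}\right)\right\rceil
\quad\text{and}\quad
(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\left(\frac{m\gamma}{\delta}\right)\right\rceil .
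\end{equation}
Here the LP has $m$ equality constraints, $n$ variables, cost vector $c$ and optimal value $z^*$. The method starts at $x^0$, and $\bar x$ is a best nonoptimal BFS. The positive entries of the BFSs range from $\delta$ to $\gamma$, and $\beta$ is the ratio of the smallest column norm to the largest.

\subsection{Main contributions}
We derive both bounds in \eqref{eq:known} from one count. Since the optimality gap decreases geometrically, it can take only a few values in an interval $[a,\rho a]$. The first bound is this count for a single interval. The second is the same count for $n-m$ intervals, which a one-line inequality provides before the algorithm starts. This removes the variable elimination argument of \cite{kitahara,km}: we do not follow any variable through the later iterations, prove that it stays at zero, or divide the run into phases.

As the intervals do not depend on the run, we are free to choose better ones. A few more lines give the bound
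\[
(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\left(1+\frac{\gamma}{\delta}\right)\right\rceil ,
\]
in which $m$ no longer appears inside the logarithm. To our knowledge, this is new also for Dantzig's rule, where it holds with $\beta$ replaced by $1$.

\subsection{Notations and the structure of the paper}
Norms are Euclidean and logarithms are natural. As in \cite{kitahara,km}, we set $\lceil r\rceil=\lfloor r\rfloor+1$. Section 2 fixes the setting and describes the earlier arguments. Section 3 contains the proofs, and Section 4 concludes.

\section{Preliminaries and existing research}
\subsection{Linear programming and the simplex method}
Let $A\in\mathbb R^{m\times n}$ with $1\le m<n$, let $b\in\mathbb R^m$, and let $c\in\mathbb R^n$. We study the LP and its dual
\[
\min\{c^\top x \mid Ax=b,\ x\ge0\},\qquad
\max\{b^\top y \mid A^\top y+s=c,\ s\ge0\}.
\]
A basis is a set $B$ of $m$ indices such that $A_B$ is nonsingular. Its basic solution $x$ has $x_B=A_B^{-1}b$ and is zero elsewhere; it is a BFS if $x\ge0$. Its reduced cost vector $\bar c=c-A^\top(A_B^\top)^{-1}c_B\in\mathbb R^n$ vanishes on $B$. Multiplying out gives
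\begin{equation}\label{eq:dictionary}
c^\top w-c^\top x=\bar c^\top w\qquad\text{whenever }Aw=b .
\end{equation}
At a BFS $x$ with basis $B$, the simplex method stops if $\bar c\ge0$. Otherwise it selects an entering index $q\notin B$ with $\bar c_q<0$ and pivots to a BFS $x'$ that vanishes outside $B\cup\{q\}$. Either $x'=x$, or $x'_q>0$ and the objective value strictly decreases.

\subsection{The pivoting rule}
Let $a_1,\dots,a_n$ be the columns of $A$. They are taken to be nonzero, as is needed for the rule and for \eqref{eq:known} to be defined. The largest distance rule selects an index $q$ that minimizes $\bar c_q/\|a_q\|$, so that
\begin{equation}\label{eq:rule}
\frac{\bar c_q}{\|a_q\|}\le\frac{\bar c_j}{\|a_j\|}\qquad(j=1,\dots,n).
\end{equation}
Ties for the entering and leaving indices may be broken arbitrarily.

\subsection{Assumptions and parameters}
We work under the assumptions of \cite{kitahara}:
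\begin{itemize}
\item[(i)] $A$ has rank $m$;
\item[(ii)] there are an optimal BFS $x^*$ and an optimal dual basic solution $(y^*,s^*)$, with common value $z^*$;
\item[(iii)] the method starts from a nonoptimal BFS $x^0$.
\end{itemize}
Since $s^*$ vanishes on a basis, it has at most $n-m$ positive entries. The \emph{gap} of a feasible solution $x$ is
\begin{equation}\label{eq:gap}
g(x)=c^\top x-z^*=(c-A^\top y^*)^\top x=\sum_{j=1}^n s_j^*x_j .
\end{equation}
Let $\bar x$ be a BFS with the smallest positive gap. Let $\delta$ and $\gamma$ be the smallest and the largest positive number that occur as an entry of a BFS, and put
\[
\beta=\frac{\min_j\|a_j\|}{\max_j\|a_j\|},\qquad K=\frac{m\gamma}{\beta\delta}.
\]

We write $x^0,x^1,\dots,x^T$ for the \emph{different} BFSs of a run, in order of appearance. This list is finite even if the method cycles. Its gaps strictly decrease, so $x^0,\dots,x^{T-1}$ are nonoptimal. The number of different BFSs generated is $T$. As in the proofs of \cite{kitahara}, the given solution $x^0$ is not counted; otherwise the first bound in \eqref{eq:known} would fail for $x^0=\bar x$.

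\subsection{Previous research}
The proofs of the objective-independent bounds in \cite{km} and \cite{kitahara} have four steps.
\begin{itemize}
\item[(a)] The gap shrinks by a fixed factor whenever the solution changes.
\item[(b)] Each nonoptimal iterate has a positive variable whose value at every later iterate is bounded in terms of the ratio of the two gaps.
\item[(c)] After a phase of sufficiently many changes, this bound is below $\delta$, so the variable is zero from then on.
\item[(d)] The argument is restarted, and the phases are counted through the variables that they eliminate.
\end{itemize}
This scheme goes back to Ye \cite{ye}. It also underlies the bounds of Tano et al.\ \cite{tano}, Blanchard et al.\ \cite{bdl}, and Kukharenko and Sanit\`a \cite{ks}. For Markov decision problems, Scherrer \cite{scherrer} removed the number of states from the logarithm in Ye's bound.

We keep step (a): inequality \eqref{eq:rate} below is Kitahara's adaptation of an estimate in \cite{km}, and we prove it in full. The use of the sum \eqref{eq:gap} also comes from \cite{km}, where it yields (b). What we change is that steps (b)--(d) give way to inequality \eqref{eq:cover}, which concerns a single BFS and does not mention the algorithm.

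Bounding the length of a geometrically decreasing sequence of sums is a familiar device in the analysis of the discrete Newton method; see the lemma of Goemans in Radzik \cite{radzik}, and Goemans et al.\ \cite{ggj}. The partial sums in Theorem \ref{thm:sharper} are adapted from the standard solution of an olympiad problem on subset sums \cite{usamo}, which corresponds to the case $\gamma=\delta=1$.

\section{Analysis of the largest distance rule}
\subsection{A technical result}
\begin{lemma}\label{lem:count}
For any $a>0$ and $\rho\ge1$, at most $\lceil K\log\rho\rceil$ of the gaps $g(x^0),\dots,g(x^{T-1})$ lie in $[a,\rho a]$.
\end{lemma}
\begin{proof}
Consider the pivot that moves from $x^t$ to $x^{t+1}$. Let $\bar c$ be its reduced cost vector, $q$ its entering index, and $\Delta=-\bar c_q>0$. By \eqref{eq:rule}, we have $-\bar c_j\le\Delta/\beta$ for all $j$. The entries of $x^*$ are nonnegative and sum to at most $m\gamma$. Hence \eqref{eq:dictionary}, with $w=x^*$ and then $w=x^{t+1}$, gives
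\[
g(x^t)=-\bar c^\top x^*\le\frac{m\gamma\Delta}{\beta}=K\Delta\delta
\le K\Delta x_q^{t+1}=K\bigl(g(x^t)-g(x^{t+1})\bigr).
\]
Therefore
\begin{equation}\label{eq:rate}
g(x^{t+1})\le(1-1/K)\,g(x^t)<e^{-1/K}g(x^t).
\end{equation}
So the numbers $K\log g(x^t)$, $0\le t<T$, are more than $1$ apart, and an interval of length $K\log\rho$ contains at most $\lceil K\log\rho\rceil$ of them.\footnote{Since the spacing is strict, the lemma also holds with the usual ceiling when $\rho>1$. The same is therefore true of each bound below whenever its logarithm is positive.}
\end{proof}

\subsection{A bound using the objective function}
\begin{theorem}[Kitahara \cite{kitahara}]\label{thm:first}
The number $T$ of different BFSs generated by the largest distance rule satisfies
\[
T\le\left\lceil \frac{m\gamma}{\beta\delta}\log\left(\frac{c^\top x^0-z^*}{c^\top\bar x-z^*}\right)\right\rceil .
\]
\end{theorem}
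\begin{proof}
All $T$ gaps in Lemma \ref{lem:count} lie in the interval $[g(\bar x),g(x^0)]$.
\end{proof}

\subsection{A bound independent of the objective function}
\begin{theorem}[Kitahara \cite{kitahara}]\label{thm:second}
The number $T$ of different BFSs generated by the largest distance rule satisfies
\[
T\le(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\left(\frac{m\gamma}{\delta}\right)\right\rceil .
\]
\end{theorem}
\begin{proof}
Let $x$ be a nonoptimal BFS. Among the at most $m$ indices $k$ with $x_k>0$, take one with the largest $s_k^*$. Then \eqref{eq:gap} gives
\begin{equation}\label{eq:cover}
\delta s_k^*\le g(x)\le m\gamma s_k^* ,
\end{equation}
and in particular $s_k^*>0$. There are at most $n-m$ intervals $[\delta s_k^*,m\gamma s_k^*]$ with $s_k^*>0$. Apply Lemma \ref{lem:count} with $\rho=m\gamma/\delta$ to each of them.
\end{proof}

\subsection{A sharper bound}
The proof of \eqref{eq:known} is now complete. To improve the second bound, we only change the intervals.

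\begin{theorem}\label{thm:sharper}
The number $T$ of different BFSs generated by the largest distance rule satisfies
\[
T\le(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\left(1+\frac{\gamma}{\delta}\right)\right\rceil .
\]
\end{theorem}
\begin{proof}
Number the variables so that $s_1^*\le\dots\le s_n^*$, and put $u_k=\gamma(s_1^*+\dots+s_k^*)$. A nonoptimal BFS $x$ has $u_m=0<g(x)\le u_n$, so $u_{k-1}<g(x)\le u_k$ for some $k\in\{m+1,\dots,n\}$. The first $k-1$ terms of the sum \eqref{eq:gap} add up to at most $u_{k-1}$. Hence $x_j>0$ for some $j\ge k$, and so $g(x)\ge\delta s_k^*$. With $\rho=1+\gamma/\delta$, we obtain
\[
g(x)\le u_k=u_{k-1}+\gamma s_k^*<\rho\, g(x).
\]
Apply Lemma \ref{lem:count} to each of the at most $n-m$ intervals $[u_k/\rho,u_k]$ with $u_k>0$.
\end{proof}

For $m\ge2$ we have $1+\gamma/\delta\le m\gamma/\delta$, so this bound is at least as good as that of Theorem \ref{thm:second}. The proofs use the numbers $\|a_j\|$ only as positive weights. Replacing all of them by $1$ gives the three theorems for Dantzig's rule, with $\beta=1$. For example, if every BFS is a $0/1$ vector, then Dantzig's rule generates at most $(n-m)\lceil m\log2\rceil$ different BFSs, where Theorem \ref{thm:second} gives $(n-m)\lceil m\log m\rceil$.

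\begin{corollary}
On a nondegenerate LP, the largest distance rule reaches an optimal solution, and each of Theorems \ref{thm:first}--\ref{thm:sharper} bounds the number of iterations.
\end{corollary}
\begin{proof}
Every pivot changes the solution, so there are exactly $T$ pivots. Since the optimal value is finite, the method can stop only at an optimal solution.
\end{proof}

\section{Conclusion}
We have proved both of Kitahara's bounds from two facts. On a logarithmic scale, the pivoting rule keeps the gaps of different iterates apart, while the LP itself confines the positive gaps of its BFSs to $n-m$ short intervals. The second fact does not depend on the rule. Hence the proof of Theorem \ref{thm:sharper} gives the bound $(n-m)\lceil K\log(1+\gamma/\delta)\rceil$ for every pivoting rule that satisfies \eqref{eq:rate} with some constant $K\ge1$.

\begin{thebibliography}{99}
\bibitem{bdl} M.~Blanchard, J.~A.~De Loera and Q.~Louveaux, On the length of monotone paths in polyhedra, arXiv:2001.09575 (2020).
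\bibitem{dantzig} G.~B.~Dantzig, \emph{Linear Programming and Extensions}, Princeton University Press, 1963.
\bibitem{ggj} M.~X.~Goemans, S.~Gupta and P.~Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, in \emph{Integer Programming and Combinatorial Optimization (IPCO 2017)}, Springer, 2017.
\bibitem{kitahara} T.~Kitahara, Bounds for the number of basic feasible solutions generated by the simplex method with the largest distance rule, arXiv:2507.04672 (2025).
\bibitem{km} T.~Kitahara and S.~Mizuno, A bound for the number of different basic solutions generated by the simplex method, \emph{Mathematical Programming} 137 (2013), 579--586.
\bibitem{ks} K.~Kukharenko and L.~Sanit\`a, On the number of degenerate simplex pivots, \emph{Mathematical Programming} 216 (2026), 757--791.
\bibitem{pan} P.-Q.~Pan, A largest-distance pivot rule for the simplex algorithm, \emph{European Journal of Operational Research} 187 (2008), 393--402.
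\bibitem{radzik} T.~Radzik, Fractional combinatorial optimization, in \emph{Handbook of Combinatorial Optimization}, Kluwer, 1998.
\bibitem{scherrer} B.~Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, \emph{Mathematics of Operations Research} 41 (2016), 758--774.
\bibitem{tano} M.~Tano, R.~Miyashiro and T.~Kitahara, A generalization of the steepest-edge rule and its number of simplex iterations for a nondegenerate LP, arXiv:1803.05167 (2018).
\bibitem{usamo} USA Mathematical Olympiad 1996, Problem 2; solution by J.~Scholes, \url{https://mks.mff.cuni.cz/kalva/usa/usoln/usol962.html}.
\bibitem{ye} Y.~Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, \emph{Mathematics of Operations Research} 36 (2011), 593--603.
\end{thebibliography}

\end{document}
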